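# Private Robust Regression on Every Database

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork and Lei gave a differentially private version of Hampel's robust regression estimator. Its running time and privacy loss are exponential in the number $p$ of coefficients. It may refuse to answer outside a statistical model, and within the model it adds more noise than the sampling error.

We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that needs no model. On every database of $b$-bit entries, its output is with high probability *exactly* a Hampel estimate of the database with at most
$$k=\tilde O\big((p^3+p^{5/2}\,2^{O(\log^* b)})/\varepsilon\big)$$
rows appended. This bound does not depend on the number $n$ of rows, and growth at least as fast as $\log^* b$ is unavoidable. In the statistical setting the distortion falls from $n^{-1/2+\zeta}$ to $\tilde O(1/n)$.

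The acceptable outputs form a nonconvex set, so the usual tools for obtaining $\log^*$ bounds do not apply directly. We reach this set by a dimension reduction that works for any convex Lipschitz loss.

## 1 Introduction and Background

### 1.1 Private Regression from a Robust Estimator

Let $D$ consist of $n$ rows $(x_i,y_i)\in(\mathbf R^p\setminus\{0\})\times\mathbf R$. Hampel's estimator $\mathbf H(D)$ is any minimizer of
$$f_D(\beta)=\sum_{i=1}^n |y_i-x_i^T\beta|/\|x_i\|. \tag{1}$$

The regression theorem of Dwork and Lei [15, Theorem 17] releases $\mathbf H(D)$ by Propose-Test-Release. It spends $(2^p+3p+1)\varepsilon$ in privacy and $O(n^{p+1})$ in time. A reply is guaranteed, with high probability, only for samples from a regular linear model. The noise can be made as small as $n^{-1/2+\zeta}$ for a constant $\zeta>0$ [15, Remark 18].

### 1.2 Accuracy Without a Model

Define
$$d_D(\beta)=\min\{\|g\|: g\in\partial f_D(\beta)\}.$$
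Rounded up, this is the number of rows one must insert or delete to make $\beta$ a minimizer [15, Lemma 22]. We need only the easy direction. If $g\in\partial f_D(\beta)$ and $0<\|g\|\le k$ for an integer $k$, then appending $k$ copies of the row $(g,g^T\beta)$ puts $0$ in the subdifferential at $\beta$.

A bound $d_D(\beta)\le k$ therefore says that privacy does no more harm than $k$ outliers could. This holds in every norm and for every function of the estimate, however ill-conditioned the design.

The difficulty is that $d_D$ is far from quasi-convex. Take $m\ge2$ copies of each of the rows $((-1,m),0)$, $((1,m),0)$ and $((0,1),1)$. Then $d_D\le1$ at both points $(\pm1,1/m)$, but $d_D\ge m/2$ at their midpoint. A private point in the convex hull of good answers can thus be a bad answer.

### 1.3 Our Results

Put $\Lambda=\ln(2p/(\varepsilon\delta))$ and, for a large absolute constant $c$,
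$$k(B)=\Big\lceil c\,\big(p^3+p^{5/2}\,2^{c\log^*B}\big)\Lambda^2/\varepsilon\Big\rceil. \tag{2}$$
Our algorithms are $(\varepsilon,\delta)$-differentially private, run in polynomial time, and always reply.

- **Regression (Theorem 9, the main result).** On every database of $b$-bit integers, the output has $d_D\le k(b)$ with probability $1-\delta$.
- **Convex M-estimators (Theorem 6).** For any convex 1-Lipschitz loss and any database with a minimizer of norm at most $2^B$, the output is, with probability $1-\delta$, within $2^{-B}$ of a point with $d_D\le k(B)$.
- **The statistical setting (Theorem 11).** For fixed $p,\varepsilon$ and negligible $\delta$, the distortion is $\tilde O_P(1/n)$. The private estimate has the same $\sqrt n$-limit law as $\mathbf H(D)$. No moments are assumed.

The idea is as follows. We privately find a scale at which the objective stops growing sharply away from its minimum. At that scale we find a segment along which it is nearly flat. We then restrict the search to the perpendicular bisector of the segment, and add a penalty that keeps all later steps near its midpoint. Near the midpoint, every subgradient has a small component along the segment. After at most $p$ rounds no direction is left.

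The penalty makes the errors of the rounds add rather than multiply. It also lets us skip all scales between consecutive rounds.

### 1.4 Related Work

The closest guarantee is that of the inverse sensitivity mechanism of Asi and Duchi [5]. The gradient mechanism of Reimherr and Awan [22] is similar. For accuracy $2^{-B}$ in a ball of radius $2^B$, the usual volume argument gives $k=O((pB+\ln(1/\delta))/\varepsilon)$. The density involved is not log-concave, and we know of no polynomial-time sampler for it.

Arora et al. [4] find small gradients of smooth convex losses efficiently, using the recursive regularization of Allen-Zhu [2]. That method visits every scale, which in our setting costs $\sqrt p\,\mathrm{poly}(B)/\varepsilon$. Both bounds have a smaller power of $p$ than (2), and are preferable when $B$ is small. To our knowledge, no bound polynomial in $p$ and subpolynomial in $B$ was known, even with unlimited computation.

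Bounds involving $\log^*$ are known for quasi-concave optimization [9, 14] and, with time exponential in the dimension, for center points and halfspaces [8, 21]. See [1, 19] for recent developments. These methods rest on convex notions of depth, and the example in Section 1.2 shows why those do not suffice here. Sharp statistical rates for private regression are known under tail or moment conditions on the design [3, 10, 13, 20].

We borrow several ideas. Fixing one direction at a time comes from [8]. Adding noise calibrated to a private bound on local sensitivity comes from [15]. Shrinking a ball under a growth condition appears in [6]. Our penalty is the one in Ekeland's variational principle [17], accumulated as in [2]. The new ingredients are the insensitive sharpness statistic of Lemma 5 and the reduction to flat segments in Lemmas 7 and 8.

## 2 Definitions

Two databases are *adjacent* if they differ in one row. An algorithm is $(\varepsilon,\delta)$-*differentially private*, or $(\varepsilon,\delta)$-DP, if its output laws $P,P'$ on adjacent databases satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/4$.

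Until Section 6, $f_D=\sum_{z\in D}\ell_z$, where each $\ell_z:\mathbf R^p\to\mathbf R$ is convex and 1-Lipschitz. Thus $f_D-f_{D'}$ is 2-Lipschitz for adjacent $D,D'$. Running time counts real arithmetic operations, draws from standard distributions, and evaluations of a loss or of a subgradient chosen by a fixed rule.

We use three standard facts [16].

- Laplace noise of scale $u/\varepsilon$ in each coordinate makes a vector of $\ell_1$-sensitivity $u$ $(\varepsilon,0)$-DP.
- Given $p$ scores of sensitivity $u$, the exponential mechanism is $(\varepsilon,0)$-DP. With probability $1-\delta$ it selects a score within $(2u/\varepsilon)\ln(p/\delta)$ of the best.
- An adaptive composition of $m$ mechanisms, each $\big(\varepsilon/(2\sqrt{2m\ln(2/\delta)}),\,\delta/(2m)\big)$-DP, is $(\varepsilon,\delta)$-DP.

We also use two published algorithms.

**Theorem 1** (RecConcave [9]). *There is $\Delta=2^{O(\log^*T)}\ln(1/\delta)/\varepsilon$ with the following property. Let $q(D,i)$, $0\le i\le T$, have sensitivity 1 in $D$. An $(\varepsilon,\delta)$-DP algorithm, running in time polynomial in $T$, selects an index $i$. If $q(D,\cdot)$ is quasi-concave and its maximum is nonnegative, then $q(D,i)\ge-\Delta$ with probability at least $1-\delta$.*

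This is the promise form in [9], with the promise subtracted from the score.

**Theorem 2** ([18, Theorem A]). *There is a polynomial-time algorithm, $(\varepsilon,\delta)$-DP under insertion or deletion of one vector, that maps a list of vectors in $\mathbf R^d$ to a subspace $V$. With probability at least $1-\delta$, $V$ lies in the span of the list and contains all but $O(d^2\ln(d/\delta)/\varepsilon)$ of its members.*

Finally we need noisy gradient descent, as in [7]. We include the proof because we allow a public term in the objective.

**Lemma 3.** *Let $F=f_D+P$ be $G$-Lipschitz, with $P$ public and convex. Let $C$ be a public closed convex set, admitting efficient projection, that lies within distance $r$ of a public point $\beta_1\in C$. An $(\varepsilon,\delta)$-DP algorithm, in time polynomial in $n,p,G$ and $\ln(1/\delta)$, returns $\beta\in C$ such that, with probability at least $1-\delta$,*
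$$F(\beta)\le\min_CF+O\big(r\sqrt p\,\ln(1/\delta)/\varepsilon\big).$$

*Proof.* Set
$$M=\lceil G^2+\ln(2/\delta)\rceil,\qquad \sigma=6\sqrt{M\ln(1/\delta)}/\varepsilon,\qquad \theta=r/(\sigma\sqrt{Mp}).$$
Let $\beta_{i+1}$ be the projection onto $C$ of $\beta_i-\theta(g_i+z_i)$, where $g_i\in\partial F(\beta_i)$ and $z_i\sim N(0,\sigma^2I)$. Return the average of $\beta_1,\dots,\beta_M$.

Each $g_i$ has sensitivity 2. By Gaussian composition [12], the run is $(\gamma+2\sqrt{\gamma\ln(1/\delta)},\delta)$-DP with $\gamma=2M/\sigma^2$. Hence it is $(\varepsilon,\delta)$-DP.

For a minimizer $x$, telescoping $\|\beta_i-x\|^2$ gives
$$\sum_i\big(F(\beta_i)-F(x)\big)\le\frac{r^2}{2\theta}+\frac\theta2\sum_i\|g_i+z_i\|^2+\sum_i\langle z_i,x-\beta_i\rangle .$$
By the chi-squared tail bound, the first sum on the right is at most $12\sigma^2Mp$ except with probability $\delta/2$. The second is a martingale with conditionally Gaussian increments. It is at most $2r\sigma\sqrt{2M\ln(2/\delta)}$ except with probability $\delta/2$. Divide by $M$ and use convexity. □

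## 3 Additional Notation

1. $\|\cdot\|$ is the Euclidean norm, and $\mathrm{Ball}(c,r)$ is the closed Euclidean ball.
2. $B\ge1$ is an integer precision parameter, and $\Omega_B=\mathrm{Ball}(0,2^{B+1})$.
3. An object is *public* if it depends only on the parameters and on earlier private outputs.
4. Subroutines in Sections 4 and 5 run with privacy parameters
$$\varepsilon_1=\frac{\varepsilon}{4\sqrt{2p(N+5)\ln(2/\delta)}},\qquad \delta_1=\frac{\delta}{4p(N+5)},\qquad\text{where } N=\lceil c'\Lambda\rceil .$$
The absolute constant $c'$ is large enough that
$$2^N\ge1+p\ln(p/\delta_1)/\varepsilon_1. \tag{3}$$
5. $\kappa=c''\sqrt p\,\ln(1/\delta_1)/\varepsilon_1$. The absolute constant $c''$ is large enough that the error in Lemma 3 is at most $\kappa r$, and that $\kappa\ge2+20\ln(p/\delta_1)/\varepsilon_1$.
6. $T=2B+5+\lceil\log_2p\rceil$, and $\Delta$ is the error in Theorem 1 for $(T,\varepsilon_1,\delta_1)$.
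7. We use three slopes:
$$s=2\sqrt p\,\kappa+4\sqrt p\,(\Delta+1),\qquad t=48s,\qquad \lambda=5\sqrt p\,t .$$

We have $1/\varepsilon_1=O(\sqrt p\Lambda/\varepsilon)$, $\ln(1/\delta_1)=O(\Lambda)$ and $2^{O(\log^*p)}=O(\sqrt p)$. Hence $s=O\big((p^{3/2}+p\,2^{O(\log^*B)})\Lambda^2/\varepsilon\big)$, and
$$2(p+1)\lambda\le k(B). \tag{4}$$

## 4 The scale

Let $C$ be the intersection of $\Omega_B$ with a public affine subspace, and assume that $C$ has more than one point. Let $F=f_D+P$, where $P$ is public, convex and $(p+1)\lambda$-Lipschitz. Write $F^*=\min_CF$. For $\Gamma>0$ define
$$K(\Gamma)=\{\beta\in C:F(\beta)\le F^*+\Gamma\},\qquad W(\Gamma)=\max_{a,b\in K(\Gamma)}\|a-b\|_\infty,\qquad S(\Gamma)=\frac{\Gamma}{W(\Gamma)}.$$
We call $S(\Gamma)$ the *sharpness* at height $\Gamma$. We use the $\ell_\infty$ diameter because it can be computed by $2p$ convex programs.

Shrinking $K(\Gamma)$ toward a minimizer shows that $W(\theta\Gamma)\ge\theta W(\Gamma)$ for $0<\theta\le1$. Also, $W$ is nondecreasing. Therefore
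$$S\text{ is nondecreasing},\qquad S(2\Gamma)\le2S(\Gamma). \tag{5}$$

We look for a height at which the sharpness is about $s$. The lower bound on sharpness will let us locate the minimum privately. The upper bound will supply a flat segment. The candidate radii and heights are
$$\rho_i=2^{i-B},\qquad\Gamma_i=\frac{s\rho_i}{2\sqrt p},\qquad 0\le i\le T .$$
Note that $\kappa\rho_i\le\Gamma_i$.

**The algorithm $\mathcal L$**

- **Input:** $(D,P,C)$.

1. Deterministically compute a nondecreasing sequence $\tilde S_0,\dots,\tilde S_T$ with $|\tilde S_i-\min\{S(\Gamma_i),4s\}|\le1$. Set $\tilde S_{-1}=0$. Select $i$ by Theorem 1, using the score
$$q(D,i)=\min\{\tilde S_i-2s,\;2s-\tilde S_{i-1}\}/(4\sqrt p).$$
2. Deterministically compute some $\tilde x\in K(\Gamma_i)$. Add Laplace noise of scale $\sqrt p\,\rho_i/\varepsilon_1$ to each coordinate. Let $c_0$ be the projection of the result onto $C$.
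3. For $h=1,\dots,N$, obtain $c_h$ by applying Lemma 3 to $F$ on $C\cap\mathrm{Ball}(c_{h-1},2^{N-h+1}\rho_i)$.
4. Return $(i,c_N)$.

**Theorem 4.** *(a) $\mathcal L$ is an adaptive composition of $N+1$ mechanisms, each $(2\varepsilon_1,2\delta_1)$-DP.*

*(b) $\mathcal L$ runs in time polynomial in $n,p,B,1/\varepsilon$ and $\ln(1/\delta)$.*

*(c) For every $D$, the following hold with probability at least $1-(N+2)\delta_1$:*

- *$c_N$ is within $\rho_i$ of a minimizer of $F$ on $C$;*
- *$K(\Gamma_i)\subseteq\mathrm{Ball}(c_N,2\rho_i)$;*
- *either $i=0$ or $W(\Gamma_i)\ge\Gamma_i/(6s)$.*

The proof rests on the fact that sharpness has small global sensitivity, although $W$ does not. Primes refer to an adjacent database.

**Lemma 5.** *For every $\Gamma>0$, $|S(\Gamma)-S'(\Gamma)|\le2\sqrt p$. If $S(\Gamma)>2\sqrt p$, then $K(\Gamma)\cup K'(\Gamma)$ has $\ell_\infty$ diameter at most $\Gamma/(S(\Gamma)-2\sqrt p)$.*

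*Proof.* Suppose $S(\Gamma)>2\sqrt p$, and let $x$ minimize $F$ on $C$. Let $\bar\Gamma$ be the least number at least $\Gamma$ for which $K'(\Gamma)\subseteq K(\bar\Gamma)$.

For $\beta\in K'(\Gamma)$ we have $F'(\beta)\le F'(x)+\Gamma$. Since $F-F'$ is 2-Lipschitz,
$$F(\beta)-F(x)\le\Gamma+2\|\beta-x\|\le\Gamma+2\sqrt p\,W(\bar\Gamma).$$
Together with (5), this gives
$$S(\Gamma)\,W(\bar\Gamma)\le\bar\Gamma\le\Gamma+2\sqrt p\,W(\bar\Gamma).$$
So $W(\bar\Gamma)\le\Gamma/(S(\Gamma)-2\sqrt p)$, which proves the diameter bound.

It follows that $S'(\Gamma)\ge S(\Gamma)-2\sqrt p$. This inequality is trivial when $S(\Gamma)\le2\sqrt p$. Exchanging the two databases finishes the proof. □

*Proof of Theorem 4.* We first analyze Step 1. By Lemma 5, each $\tilde S_i$ has sensitivity at most $2\sqrt p+2\le4\sqrt p$, so $q$ has sensitivity 1. It is quasi-concave, being the minimum of a nondecreasing and a nonincreasing sequence.

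Since $W\le2^{B+2}$, the choice of $T$ gives $S(\Gamma_T)\ge4s$. So there is a first index with $\tilde S_i\ge2s$, and its score is nonnegative. We have $4\sqrt p\Delta\le s-1$. Thus Theorem 1 gives, for every database and with probability at least $1-\delta_1$,
$$S(\Gamma_i)\ge s,\qquad\text{and either } i=0\text{ or }S(\Gamma_{i-1})\le3s. \tag{6}$$

(a) (Privacy.) Treat Steps 1 and 2 as one mechanism. Suppose $S(\Gamma_i)\ge s$. As $s\ge4\sqrt p$, Lemma 5 gives
$$\|\tilde x-\tilde x'\|_1\le2p\Gamma_i/s=\sqrt p\,\rho_i .$$
For such $i$, the conditional laws of $c_0$ under the two databases are within a factor $e^{\varepsilon_1}$. Hence, for any event $E$ concerning $(i,c_0)$,
$$\Pr(E)\le\delta_1+\sum_i\Pr(i)\min\{1,e^{\varepsilon_1}{\Pr}'(E\mid i)\}\le2\delta_1+e^{2\varepsilon_1}{\Pr}'(E).$$
The first inequality uses (6), and the second uses the privacy of Step 1. Each iteration of Step 3 is private by Lemma 3.

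(b) (Computation.) The ellipsoid method approximates $F^*$, and then the extreme value of each coordinate on $K(\Gamma_i)$. By (5), a relative error in the height causes no larger a relative error in $W$. So it suffices to compute heights to relative accuracy $O(1/s)$ and widths to additive accuracy $O(\Gamma_i/s^2)$. The sets in Step 3 are intersections of two balls in an affine subspace, and projection onto them is elementary.

(c) (Accuracy.) Assume (6), and fix a minimizer $x$. The set $K(\Gamma_i)$ has Euclidean diameter at most $\sqrt p\,\Gamma_i/s=\rho_i/2$. With probability at least $1-\delta_1$, the Laplace vector has norm at most $p\rho_i\ln(p/\delta_1)/\varepsilon_1$. By (3), we then have $\|c_0-x\|\le2^N\rho_i$.

Suppose $\|c_{h-1}-x\|\le r=2^{N-h+1}\rho_i$. Except with probability $\delta_1$, $F(c_h)\le F^*+\kappa r$. By (5) and (6),
$$\|c_h-x\|\le\sqrt p\,\max\{\Gamma_i,\kappa r\}/s\le r/2 .$$
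By induction $\|c_N-x\|\le\rho_i$, and so $K(\Gamma_i)\subseteq\mathrm{Ball}(c_N,2\rho_i)$. Finally, if $i>0$, then (5) and (6) give $S(\Gamma_i)\le6s$. □

## 5 Convex M-estimators

Call two distinct points $a,b\in C$ a *flat pair* for $(F,C)$ if
$$F(a)+F(b)\le2\min_CF+t\|a-b\|. \tag{7}$$

If $\mathcal L$ returns $i=0$, it has located a minimizer to within $2^{-B}$. Otherwise the level set is wide in some coordinate. Tilting the objective in both directions along that coordinate then yields a flat pair, which we use to remove one dimension.

**The algorithm $\mathcal A$**

- **Input:** $(D,B,\varepsilon,\delta)$.
- Set $E_1=\mathbf R^p$ and $m_0=0$. For $j=1,2,\dots$, put
$$C_j=E_j\cap\Omega_B,\qquad F_j(\beta)=f_D(\beta)+\lambda\sum_{l=0}^{j-1}\|\beta-m_l\|,$$
and do the following.

1. If $C_j$ is a single point, return it.
2. Run $\mathcal L$ for $F_j$ on $C_j$, obtaining $(i,c)$. If $i=0$, return $c$.
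3. Let $C^\circ=C_j\cap\mathrm{Ball}(c,2\rho_i)$. For each standard basis vector $e$, compute to within $\rho_i$ the value
$$V_e=\min_{a,b\in C^\circ}\big\{F_j(a)+F_j(b)-t\langle e,a-b\rangle\big\}-2F_j(c).$$
Select an $e$ with small value by the exponential mechanism, using sensitivity $10\rho_i$.
4. Apply Lemma 3 on $C^\circ$ to $F_j-t\langle e,\cdot\rangle$ and to $F_j+t\langle e,\cdot\rangle$. Call the results $a_j$ and $b_j$. If they coincide, return $a_j$.
5. Put $L_j=\|a_j-b_j\|$, $v_j=(a_j-b_j)/L_j$, $m_j=(a_j+b_j)/2$, and
$$E_{j+1}=\{\beta\in E_j:\langle v_j,\beta-m_j\rangle=0\}.$$

The vectors $v_j$ are orthonormal, and $m_j\in C_{j+1}$. Hence the algorithm stops by Step 1 of round $p+1$.

**Theorem 6.** *(a) $\mathcal A$ is $(\varepsilon,\delta)$-DP.*

*(b) $\mathcal A$ runs in time polynomial in $n,p,B,1/\varepsilon$ and $\ln(1/\delta)$.*

*(c) Suppose $f_D$ has a minimizer of norm at most $2^B$. With probability at least $1-\delta$, the output is within $2^{-B}$ of a point $x$ with $d_D(x)\le k(B)$.*

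We first show that each round finds a flat pair, and then that flat pairs suffice.

**Lemma 7.** *Consider a round that reaches Step 2, conditioned on any history. With probability at least $1-(N+5)\delta_1$, it either returns a point within $2^{-B}$ of a minimizer of $F_j$ on $C_j$, or produces a flat pair for $(F_j,C_j)$.*

*Proof.* Assume the conclusions of Theorem 4(c), and that the three subroutine calls in Steps 3 and 4 succeed. If $i=0$ we are done, since $\rho_0=2^{-B}$.

Otherwise write $\Gamma=\Gamma_i$ and $F_j^*=\min_{C_j}F_j$. The set $K(\Gamma)\subseteq C^\circ$ contains two points that differ by at least $\Gamma/(6s)$ in some coordinate. Since $t=48s$,
$$\min_eV_e+2F_j(c)\le2F_j^*+2\Gamma-8\Gamma .$$
Step 3 loses at most $\kappa\rho_i\le\Gamma$. Each call in Step 4 loses at most $2\kappa\rho_i\le2\Gamma$. Therefore
$$F_j(a_j)+F_j(b_j)-t\langle e,a_j-b_j\rangle\le2F_j^*-\Gamma .$$
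This forces $a_j\ne b_j$ and implies (7). □

**Lemma 8.** *Suppose $f_D$ has a minimizer of norm at most $2^B$, and $(a_j,b_j)$ is a flat pair for $(F_j,C_j)$ for each $j<J$. Then every minimizer $x$ of $F_J$ on $C_J$ satisfies $d_D(x)\le2(p+1)\lambda$.*

*Proof.* Write $F_j^*=\min_{C_j}F_j$. We have $F_{j+1}(m_j)=F_j(m_j)$, so convexity and (7) give
$$F_{j+1}^*\le F_j^*+tL_j/2. \tag{8}$$
The sets $C_j$ are nested and the penalties are nonnegative, so
$$F_l(\beta)\ge F_j^*+\lambda\|\beta-m_j\|\qquad\text{for } l>j\text{ and }\beta\in C_l. \tag{9}$$

*The segments shrink.* For $j+1<J$, apply (9) at $a_{j+1}$ and $b_{j+1}$, then (7) and (8):
$$2F_j^*+\lambda L_{j+1}\le F_{j+1}(a_{j+1})+F_{j+1}(b_{j+1})\le2F_j^*+tL_j+tL_{j+1}.$$
Since $\lambda\ge5t$, we get $L_{j+1}\le L_j/4$.

*The point $x$ is near every midpoint.* By (9) and (8), for $1\le j<J$,
$$\lambda\|x-m_j\|\le F_J^*-F_j^*\le\frac t2\sum_{l=j}^{J-1}L_l\le tL_j. \tag{10}$$
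The hypothesis on $f_D$ gives $F_1^*\le\min f_D+\lambda2^B$. Also $F_J^*-F_1^*\le t\,2^{B+2}$, by (10) and the diameter of $\Omega_B$. Hence
$$\lambda\|x\|\le F_J^*-\min f_D\le(\lambda+4t)2^B<\lambda2^{B+1}.$$
So $x$ is interior to $\Omega_B$, and it minimizes $F_J$ on all of $E_J$.

*The optimality condition.* There are $g\in\partial f_D(x)$ and subgradients $u_l$ of $\|\cdot-m_l\|$ at $x$ with the following property. Writing
$$g_j=g+\lambda\sum_{l=0}^{j-1}u_l\in\partial F_j(x),$$
the vector $g_J$ lies in the span of $v_1,\dots,v_{J-1}$.

We may assume that $u_l$ is orthogonal to $v_1,\dots,v_l$. If $x\ne m_l$, this is automatic: $u_l$ is parallel to $x-m_l$, and both points lie in $E_{l+1}$. If $x=m_l$, every vector of norm at most 1 is a subgradient. We may then project $u_l$ off $v_1,\dots,v_l$, which keeps $g_J$ in the required span. Consequently, for $1\le j<J$,
$$\langle g_J,v_j\rangle=\langle g_j,v_j\rangle,\qquad\|g_j\|\le\|g_J\|+p\lambda. \tag{11}$$

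*Each component is small.* By (7), both $F_j(a_j)$ and $F_j(b_j)$ are at most $F_j^*+tL_j$. Also $F_j(x)\ge F_j^*$. The subgradient inequality at the two endpoints gives
$$\big\langle g_j,\;m_j-x\pm\tfrac12L_jv_j\big\rangle\le tL_j .$$
Using (10) and (11),
$$|\langle g_J,v_j\rangle|\le2t+\frac{2t}\lambda\|g_j\|\le2(p+1)t+\frac{2t}{\lambda}\|g_J\|.$$
There are at most $p$ orthonormal vectors $v_j$, and $\sqrt p\,t=\lambda/5$. So
$$\|g_J\|\le\tfrac25(p+1)\lambda+\tfrac25\|g_J\|,$$
that is, $\|g_J\|\le\frac23(p+1)\lambda$. Finally, $\|g\|\le\|g_J\|+J\lambda\le2(p+1)\lambda$. □

*Proof of Theorem 6.* (a) Given earlier outputs, the sets $C_j$ and $C^\circ$ and all penalties are public. For $a\in C^\circ$, the quantity $F_j(a)-F_j(c)$ has sensitivity at most $4\rho_i$. So $V_e$ has sensitivity at most $8\rho_i$, and its computed value has sensitivity at most $10\rho_i$.

By Theorem 4(a), the whole run is a composition of fewer than $p(N+5)$ mechanisms, each $(2\varepsilon_1,2\delta_1)$-DP. The composition fact of Section 2 applies.

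(b) There are at most $p$ nontrivial rounds. Each value $V_e$ is the optimum of a convex program, and all objectives have polynomially bounded Lipschitz constants. Apply Theorem 4(b) and Lemma 3.

(c) With probability at least $1-p(N+5)\delta_1\ge1-\delta$, the conclusion of Lemma 7 holds in every round. Let $J$ be the last round. All earlier rounds produced flat pairs, and the output is within $2^{-B}$ of a minimizer of $F_J$ on $C_J$. Apply Lemma 8 and (4). □

## 6 Linear regression

From now on $f_D$ is the objective (1). Its terms are convex and 1-Lipschitz. Write $r_i(\beta)=y_i-x_i^T\beta$. The subgradients at $\beta$ are the sums $-\sum_i\sigma_ix_i/\|x_i\|$, where $\sigma_i=\operatorname{sign}r_i(\beta)$ if $r_i(\beta)\ne0$, and $\sigma_i\in[-1,1]$ is free otherwise.

### 6.1 An Exact Estimate on Every Database

Suppose all entries are integers of absolute value at most $2^b$. Fixed-point data reduce to this case, since scaling a row does not change (1).

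Being near a point with small $d_D$ is not yet enough, because many residuals may vanish exactly at that point. We therefore move the output of $\mathcal A$ onto the intersection of nearly all the nearby hyperplanes $\{r_i=0\}$.

The number $Z=(p+1)!\,2^{b(p+1)}$ bounds every subdeterminant of the data matrix. Put $Q=(p+1)^22^bZ$, and $\theta_u=Q^{u-p-2}$ for $0\le u\le p+1$.

**The algorithm $\mathcal R$**

- **Input:** $(D,b,\varepsilon,\delta)$.

1. Let $\hat\beta=\mathcal A(D,B,\varepsilon/2,\delta/2)$, with $B=\lceil(p+3)\log_2Q\rceil$.
2. For $u=0,\dots,p+1$, let $I_u=\{i:|r_i(\hat\beta)|\le\theta_u\}$. Apply Theorem 2 to the vectors $(x_i,y_i)$, $i\in I_u$, with parameters $\varepsilon/(4p+8)$ and $\delta/(8p+16)$. Call the result $V_u$, and set $U_u=V_0+\dots+V_u$.
3. Take the first $u\le p$ with $U_u=U_{u+1}$. Return the point nearest to $\hat\beta$ in
$$\{\beta:x^T\beta=y\text{ for all }(x,y)\in U_u\}.$$
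If there is no such $u$, or this set is empty, return $\hat\beta$.

**Theorem 9.** *(a) $\mathcal R$ is $(\varepsilon,\delta)$-DP.*

*(b) $\mathcal R$ runs in time polynomial in $n,p,b,1/\varepsilon$ and $\ln(1/\delta)$.*

*(c) For every database $D$ with integer entries of absolute value at most $2^b$, with probability at least $1-\delta$,*
$$d_D(\mathcal R(D))\le k(b),$$
*after enlarging the absolute constant in (2). In particular, $\mathcal R(D)$ is an exact minimizer of (1) for a database obtained by appending at most $k(b)$ real rows to $D$.*

We need a standard consequence of Cramer's rule.

**Lemma 10.** *Suppose $|r_i(\hat\beta)|\le\theta\le1/Q$ for all $i\in I$. Then some point within $p^{3/2}Z\theta$ of $\hat\beta$ has $r_i=0$ for all $i\in I$.*

*Proof.* Choose a maximal linearly independent family $(x_l)_{l\in I'}$ with $I'\subseteq I$, and a nonsingular square submatrix on these rows. Its inverse has entries of absolute value at most $Z$. So we can make all $r_l$, $l\in I'$, vanish by changing the corresponding coordinates of $\hat\beta$ by at most $pZ\theta$ each.

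For any other $i\in I$, there is an integer relation $w\,x_i=\sum_{l\in I'}w_lx_l$ with $w\ne0$ and all coefficients at most $Z$ in absolute value. The integer
$$w\,y_i-\sum_lw_ly_l=w\,r_i(\hat\beta)-\sum_lw_lr_l(\hat\beta)$$
has absolute value at most $(p+1)Z\theta<1$, so it is zero. Hence $r_i$ vanishes wherever all the $r_l$ do. □

*Proof of Theorem 9.* (a) Given $\hat\beta$, changing one row changes each list in Step 2 by at most one deletion and one insertion. By group privacy, each of the $p+2$ calls is $(\varepsilon/(2p+4),\delta/(2p+4))$-DP. Adding these parameters to those of Step 1 proves the claim.

(b) We have $B=O(p^2(b+\log p))$. Apply Theorems 6 and 2. Step 3 is linear algebra.

(c) The objective (1) has a minimizer at which the residuals vanish on some basis of the span of the $x_i$. By Cramer's rule, one such minimizer has norm at most $\sqrt p\,Z\le2^B$. So Theorem 6(c) applies.

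With probability at least $1-\delta$, that theorem and all calls in Step 2 succeed. Then some $\beta^\circ$ within $2^{-B}$ of $\hat\beta$ has $d_D(\beta^\circ)=O(k(B))$. Since $\|x_i\|\le Q$, every residual changes by at most $\theta_0$ between $\hat\beta$ and $\beta^\circ$.

Each $U_u$ lies in the span of the rows in $I_u$. By Lemma 10 those rows have a common solution, so $\dim U_u\le p$. Among the $p+2$ nested spaces, two consecutive ones therefore coincide.

For the selected $u$, the set in Step 3 contains every common solution of the rows in $I_u$. So the output $\tilde\beta$ is within $p^{3/2}Z\theta_u$ of $\hat\beta$. Every residual changes by at most $p^22^bZ\theta_u\le\theta_{u+1}$ between $\hat\beta$ and $\tilde\beta$.

Take the coefficients $\sigma_i$ of a shortest subgradient at $\beta^\circ$. There are three kinds of rows.

- A row outside $I_{u+1}$ has a residual of the same nonzero sign at $\beta^\circ$, $\hat\beta$ and $\tilde\beta$. Its coefficient remains valid at $\tilde\beta$.
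- A row of $I_{u+1}$ that lies in $V_{u+1}\subseteq U_u$ has zero residual at $\tilde\beta$. Its coefficient also remains valid.
- By Theorem 2, only $O(p^3\Lambda/\varepsilon)$ rows are left. Correcting each coefficient moves the subgradient by at most 2.

Thus $d_D(\tilde\beta)=O(k(B)+p^3\Lambda/\varepsilon)$. Finally, $\log^*B\le\max\{\log^*b,\log^*p\}+O(1)$ and $2^{O(\log^*p)}=O(\sqrt p)$. This gives the stated bound. The last assertion follows from Section 1.2. □

**Remark.** The dependence on $b$ cannot be removed. Take $p=1$ and all $x_i=1$. Then $d_D(\beta)<n$ forces $\min_iy_i\le\beta\le\max_iy_i$. For constant $\varepsilon<1/4$ and $\delta\le1/(50n^2)$, privately finding such a point with probability $3/4$ requires $n=\Omega(\log^*b)$ [11].

### 6.2 The Statistical Setting

Now let the rows be real, independent samples from $Y=X^T\beta^*+\phi$, with $X\ne0$ almost surely. Assume that $\phi$ is independent of $X$ and has a continuous distribution with median zero.

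Fix $p$ and $\varepsilon$. Run $\mathcal A$ with $B=\lceil\log_2n\rceil$ and $\delta=n^{-\ln n}$. Then $k=k(B)=O(\ln^5n)$.

**Theorem 11.** *(a) If $\beta^*$ is the unique minimizer of $\beta\mapsto E\big[(|Y-X^T\beta|-|\phi|)/\|X\|\big]$, then $\mathcal A(D)\to\beta^*$ in probability.*

*(b) Suppose $X$ is not concentrated on a proper subspace, and $\phi$ has a density bounded away from zero near the origin. Then, for any choice of the minimizer $\mathbf H(D)$,*
$$\|\mathcal A(D)-\mathbf H(D)\|=O_P(k/n).$$
*In particular, $\sqrt n\,(\mathcal A(D)-\mathbf H(D))\to0$ in probability.*

*Proof.* (a) Fix $r>0$. The losses are 1-Lipschitz, so the law of large numbers holds uniformly on the sphere $\|\beta-\beta^*\|=r$. With probability tending to one, $f_D(\beta)-f_D(\beta^*)\ge\gamma n$ on this sphere, for some $\gamma>0$.

By convexity, $d_D\ge\gamma n/r>k$ outside the sphere for large $n$. So all minimizers, and all points with $d_D\le k$, lie within $r$ of $\beta^*$. Apply Theorem 6(c).

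(b) Put $U=X/\|X\|$ and $\xi=\phi/\|X\|$. For $\theta\ne\theta'$, let $v=(\theta'-\theta)/\|\theta'-\theta\|$. Since $E\,UU^T$ is positive definite, there is $\gamma>0$ such that, for every unit vector $v$,
$$\Pr\big(|U^Tv|\ge\gamma,\ \gamma\le\|X\|\le1/\gamma\big)\ge\gamma .$$

Say that a row *separates* $\theta$ and $\theta'$ if $|U^Tv|\ge\gamma$ and $\xi$ lies strictly between $U^T\theta$ and $U^T\theta'$. By the density assumption, there are $r_0,\gamma_1>0$ such that this event has probability at least $\gamma_1\|\theta-\theta'\|$ whenever $\|\theta\|,\|\theta'\|\le2r_0$.

These events are Boolean combinations of a bounded number of halfspaces in $(U,\xi)$, so they form a class of finite VC dimension. We apply the relative deviation inequality for such classes [23]. With probability tending to one, every event of probability $\pi$ in the class occurs in at least $n\pi/2-O(\ln n)$ rows.

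Let $g\in\partial f_D(\beta^*+\theta)$ and $g'\in\partial f_D(\beta^*+\theta')$. Every row contributes a nonnegative amount to $\langle g'-g,v\rangle$, and a separating row contributes at least $2\gamma$. Count the rows that separate the ends of the initial part of the segment, of length $\min\{\|\theta-\theta'\|,r_0\}$. We obtain, for all $\|\theta\|\le r_0$ and all $\theta'$,
$$d_D(\beta^*+\theta)+d_D(\beta^*+\theta')\ge\gamma\gamma_1n\min\{\|\theta-\theta'\|,r_0\}-O(\ln n). \tag{12}$$

The gradient at $\beta^*$ is a sum of independent centered unit vectors, so $d_D(\beta^*)=O_P(\sqrt n)$. Taking $\theta=0$ in (12) shows that $\mathbf H(D)\to\beta^*$ in probability. Hence the hypothesis of Theorem 6(c) holds with probability tending to one.

Now take $\beta^*+\theta=\mathbf H(D)$, and let $\beta^*+\theta'$ be the point $x$ of Theorem 6(c). Then (12) gives $\|x-\mathbf H(D)\|=O((k+\ln n)/n)$. Since $k\ge\ln n$ and $2^{-B}\le1/n$, the claim follows. □

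## 7 Conclusions and Open Problems

Hampel's estimator can be released privately, in polynomial time and on every database, at the price of a number of outliers that does not grow with the number of rows. The same holds, up to an arbitrarily small displacement, for every convex Lipschitz M-estimator.

We do not claim that the power $p^3$ is optimal. It would be interesting to combine the $\sqrt p$ dependence of recursive regularization with a $\log^*$ dependence on the precision. A gap also remains between our factor $2^{O(\log^*b)}$ and the lower bound $\Omega(\log^*b)$. By the lower bound of Cohen et al. [14], no generic replacement for Theorem 1 can close it.
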